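# HOW MANY BITS OF GEOMETRY DOES A BEST BASIS NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best basis approximations such as bandelets describe an image by $B$ bits of geometry, which select a basis, and by $M$ coefficients. We determine how these two resources can be exchanged. The images are $\mathbf C^\alpha$ away from $\mathbf C^\alpha$ edges that meet nontangentially, with $\alpha>2$, and may be blurred by an unknown compactly supported $\mathbf C^\alpha$ kernel. For each $B$ and $M$, the smallest worst case squared error over all dictionaries of $2^B$ orthonormal bases is of exact order $B^{2-\alpha}(B+M)^{-2}$. The bandelet rate $M^{-\alpha}$ therefore requires exponentially many bases, whatever their construction. The lower bound holds for binary images with one edge, and extends to the energy of discarded coefficients in frames with controlled bounds. The upper bound is obtained by placing curvelets in warped bands. For a blur of scale $s$, the number of bits needed to keep the rate $M^{-\alpha}$ for all $M$ is of order $s^{-1/\alpha}$.

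**Key words.** bandelets, curvelets, best basis, nonlinear approximation, lower bounds

**AMS subject classifications.** 41A25, 41A46, 42C15, 42C40

## 1. Introduction

An adaptive representation of an image has two parts: a description of the geometry, which selects a basis, and the coefficients that are kept in this basis. This paper determines how short the first part can be.

Suppose that $f$ is $\mathbf C^\alpha$ away from $\mathbf C^\alpha$ edges, and possibly blurred. Le Pennec and Mallat [10] proved that a best bandelet frame approximates $f$ from $M$ parameters with a squared error $O(M^{-\alpha})$. The exponent cannot be improved, but their code allots $O(M\log M)$ bits to the geometry, as many as to the coefficients. For $1<\alpha\le2$ this expense can be avoided, since one frame gives the same rate up to logarithms [2, 6]. For $\alpha>2$, one may hope that a coarse description of the edges would suffice in a better designed dictionary. Entropy bounds do not exclude this, because the coefficients could carry all the information. Indeed, uniformly $\mathbf C^\alpha$ images have the same optimal rate and need only one wavelet basis.

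We prove that a coarse description does not suffice. Let $E(B,M)$ be the smallest worst case squared error that can be reached with $M$ coefficients in the best of $2^B$ orthonormal bases. The dictionary is arbitrary and may depend on $B$, $M$, and the image class. For the class of section 2 and $\alpha>2$, the main theorem gives

$$E(B,M)\asymp\Delta(B,M):=\frac{1}{B^{\alpha-2}\,(B+M)^{2}}\qquad\text{for all }B,M\ge1.\tag{1.1}$$

A rate $M^{-\beta}$ with $2\le\beta\le\alpha$ thus costs a number of geometric bits of order $M^{(\beta-2)/(\alpha-2)}$. The bandelet rate costs a number proportional to $M$. Polynomially many bases give at best $M^{-2}(\log M)^{2-\alpha}$.

Section 2 defines the model and reviews earlier results. Section 3 proves the lower bound, by showing that any one frame approximates well only an exponentially small fraction of a family of random edges. Section 4 constructs dictionaries of Parseval frames that match this bound. Section 5 derives (1.1) and the number of bits needed at a given blurring scale. The technical lemmas are proved in the appendices.

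## 2. Geometric images and dictionaries

We fix $\alpha>2$ and a constant $\Gamma\ge10$, sufficiently large in terms of $\alpha$. The letter $C$ denotes constants that depend only on $\alpha$ and $\Gamma$. The word *bounded* and the sign $\asymp$ refer to such constants. Functions are real, $\|\cdot\|$ is the norm of $\mathbf L^2(\mathbb R^2)$, and distances in the image plane are measured in the maximum norm. The $\mathbf C^\alpha$ norm controls the derivatives up to order $n=\lceil\alpha\rceil-1$ and the Hölder constant of exponent $\alpha-n$ of those of order $n$.

A *horizon model* is a function $u_0+u_1\mathbf 1_{\{x_2>c(x_1)\}}$, where $u_0$, $u_1$, and $c$ have $\mathbf C^\alpha$ norms at most $\Gamma$, or the same function with $x_1$ and $x_2$ exchanged. A *kernel of scale* $s>0$ is a function $h=s^{-2}h_1(\cdot/s)$, with $h_1$ supported in $[-1,1]^2$ and $\|h_1\|_{\mathbf C^\alpha}\le\Gamma$. The kernel of scale $0$ is the Dirac mass.

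**Definition 2.1.** *For $0\le s\le1$, the class $\mathcal G_s$ consists of the images $f=\tilde f\star h$ such that*

- *$h$ is a kernel of scale $s$, and $\tilde f$ is supported in $[0,1]^2$;*
- *there is a set $Z\subset[0,1]^2$ of at most $\Gamma$ junctions such that, for each $x\notin Z$, $\tilde f$ agrees with a horizon model on the square of center $x$ and half side $d(x)/\Gamma$, where $d(x)=\min(1,\operatorname{dist}(x,Z))$.*

*We write $\mathcal G=\bigcup_{0\le s\le1}\mathcal G_s$.*

This is a quantitative form of [10, Definition 4.2]. The constant $\Gamma$ controls the separation of the edges and their angles at junctions. The sides of the unit square count as edges.

A *dictionary* is a finite set of frames $\mathcal F=\{b_m\}$, which we normalize by

$$\|u\|^2\le\sum_m|\langle u,b_m\rangle|^2\le A\,\|u\|^2 .\tag{2.1}$$

Parseval frames correspond to $A=1$. For real $M\ge0$, put

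$$e_M(f,\mathcal F)=\min_{\#J\le M}\Big(\sum_{m\notin J}|\langle f,b_m\rangle|^2\Big)^{1/2}.\tag{2.2}$$

In an orthonormal basis this is the error of best $M$-term approximation. In a redundant frame, $e_M^2$ is the error term of the Lagrangian of [10], and $e_M$ dominates the error of reconstruction with the canonical dual frame. We do not consider the optimization of synthesis coefficients in redundant frames. The triangle inequality gives

$$e_M\Big(\sum_if_i,\mathcal F\Big)\le\sum_ie_{M_i}(f_i,\mathcal F)\quad\text{if }\sum_iM_i\le M.\tag{2.3}$$

For integers $B,M\ge1$ we define

$$E(B,M)=\inf_{\mathcal D}\ \sup_{f\in\mathcal G}\ \min_{\mathcal F\in\mathcal D}e_M(f,\mathcal F)^2,\tag{2.4}$$

where $\mathcal D$ ranges over the dictionaries of at most $2^B$ orthonormal bases of $\mathbf L^2(\mathbb R^2)$. Replacing $\mathcal G$ by $\mathcal G_s$ defines $E_s(B,M)$.

Earlier results concern the two ends of the range of $B$. Without geometric information, curvelets give $M^{-2}(\log M)^3$ for $\alpha=2$ [2]. Schäfer [12] showed that changing their scaling law cannot improve the exponent $2$ on curved edges, however smooth, and asked whether other frames can. At the other end, the bandelet frames of [10] and the orthogonal bandlet bases of Peyré and Mallat [11] reach $M^{-\alpha}$ with exponentially large dictionaries. Cuvelle-Magar and Mallat [3] point to the growth of the dictionary as the main difficulty of this approach.

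General lower bounds for orthonormal bases go back to Kashin [8]; see also [4] for the selection of a basis adapted to a class. The hypercube argument of Donoho [5] limits the rate for images with edges to $M^{-\alpha}$. It gives the same limit for one basis as for bandelets, and so does not measure what adaptivity brings. To our knowledge, the dependence on the number of bases has not been determined before.

## 3. Lower bound for dictionaries of frames

A *binary horizon image* is the indicator function of $\{x\in[0,1]^2:x_2<c(x_1)\}$, where $c-\frac12$ is $\mathbf C^\infty$, is supported in $(0,1)$, and has $\mathbf C^\alpha$ norm at most $\frac14$. It belongs to $\mathcal G_0$, with its four corners as junctions. Inside the unit square it has a single edge.

**Theorem 3.1.** *Let $\alpha>2$. There exists $c_0>0$, depending only on $\alpha$ and $\Gamma$, with the following property. For all integers $B,M\ge1$ and every dictionary $\mathcal D$ of at most $2^B$ frames satisfying (2.1), there is a binary horizon image $f$ such that*

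$$\min_{\mathcal F\in\mathcal D}e_M(f\star h,\mathcal F)^2\ge c_0\,A^{-\alpha-3}\,\Delta(B,M)\tag{3.1}$$

*for every kernel $h$ of integral $1$ and of scale $0\le s\le c_0A^{-\alpha-4}\Delta(B,M)$.*

No localization or regularity of the frame vectors is assumed, and the search for the $M$ coefficients is unrestricted.

*Proof of Theorem 3.1.* The theorem follows from an estimate for one frame which is strong enough to be summed over the dictionary.

**Proposition 3.2.** *For all integers $K,M\ge1$ and every $A\ge1$, there is a random binary horizon image $f$ such that every frame satisfying (2.1) obeys*

$$\mathbb P\Big(e_M(f,\mathcal F)^2\le C^{-1}A^{-3}\Delta(K,M)\Big)\le2\,e^{-K/(CA)}.\tag{3.2}$$

*Proof of Proposition 3.2.* The edge is made of $K$ independent parabolic arcs, each moved slightly up or down. Fix a smooth function $0\le\varphi\le1$, supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. For $t=(t^0,t^1,t^2)\in[0,1]^3$ let $p_t(x)=t^0+t^1x+t^2x^2$, where the superscripts on $t$ are indices. Let $t_0,\dots,t_{K-1}$ be uniform in $[0,1]^3$ and let $\epsilon_0,\dots,\epsilon_{K-1}$ be uniform signs, all independent. The image $f$ is defined by the edge

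$$c(x_1)=\frac12+\eta\sum_{i=0}^{K-1}\varphi(Kx_1-i)\,\big(p_{t_i}(Kx_1-i)+\epsilon_i\delta\big),\qquad\eta=c_1K^{-\alpha}.\tag{3.3}$$

The number $\delta\in(0,1]$ is chosen below. The summands have disjoint supports, so a small constant $c_1\le1/10$ ensures that $\|c-\frac12\|_{\mathbf C^\alpha}\le\frac14$.

Let $f'$ be a second image, with the same $t_i$ and with independent signs $\epsilon_i'$. To describe $f-f'$, consider the rectangle $R=[0,1]\times[-2,5]$ and the strip

$$S_t=\{(x,y):|y-\varphi(x)p_t(x)|<\delta\varphi(x)\}\subset R .$$

The maps $T_iu(x_1,x_2)=(K/\eta)^{1/2}u\big(Kx_1-i,(x_2-\frac12)/\eta\big)$ are isometries on $\mathbf L^2(R)$ with orthogonal ranges. With $\zeta_i=(\epsilon_i-\epsilon_i')/2$, we have

$$f-f'=(\eta/K)^{1/2}\sum_i\zeta_i\,T_i\mathbf 1_{S_{t_i}},\qquad\|f-f'\|^2\le2\eta\delta.\tag{3.4}$$

The first lemma associates to each strip a test vector which is rarely correlated with any given vector. It is proved in Appendix A.1.

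**Lemma 3.3.** *There is an absolute constant $a\in(0,1)$ with the following property. For each $\delta\in(0,1]$, there are an orthogonal projector $P$ of $\mathbf L^2(R)$ of rank at most $C\delta^{-2}$ and vectors $w_t$ in its range, continuous in $t$, such that $\|w_t\|\le1$,*

$$\langle\mathbf 1_{S_t},w_t\rangle\ge a\,\delta^{1/2},\qquad\text{and}\qquad\int_{[0,1]^3}|\langle w_t,u\rangle|^6\,dt\le C\delta^3\|Pu\|^6\quad\text{for all }u.\tag{3.5}$$

Put $w=\sum_i\zeta_iT_iw_{t_i}$, so that $\|w\|\le\sqrt K$. If $N$ is the number of nonzero $\zeta_i$, then

$$\langle f-f',w\rangle\ge a\,N\,(\eta\delta/K)^{1/2}.\tag{3.6}$$

The canonical dual frame $\{\tilde b_m\}$ of $\mathcal F$ satisfies $\sum_m|\langle u,\tilde b_m\rangle|^2\le\|u\|^2$. The second lemma, proved in Appendix A.2, shows that $w$ is spread over many of its vectors.

**Lemma 3.4.** *The variable $Y=\max_{\#J\le2M}\big(\sum_{m\in J}|\langle w,\tilde b_m\rangle|^2\big)^{1/2}$ satisfies, for all $\lambda>0$,*

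$$\mathbb EY\le C\sqrt K\,(\delta M^2/K^2)^{1/6},\qquad\mathbb P(Y>\mathbb EY+\lambda)\le e^{-\lambda^2/8}.\tag{3.7}$$

Set $\kappa=a/(32\sqrt A)$ and $\delta=c_2\kappa^6K^2/(K+M)^2$, with $c_2\le1$ so small that $\mathbb EY\le\kappa\sqrt K$. Hoeffding's inequality gives $\mathbb P(N<K/4)\le e^{-K/8}$. Outside an event of probability at most $2e^{-\kappa^2K/8}$, we therefore have

$$N\ge K/4\qquad\text{and}\qquad Y\le2\kappa\sqrt K.\tag{3.8}$$

Let $e_*=a(\eta\delta)^{1/2}/20$. Suppose that (3.8) holds and that both $e_M(f,\mathcal F)$ and $e_M(f',\mathcal F)$ are at most $e_*$. Then $e_{2M}(f-f',\mathcal F)\le2e_*$. In the expansion

$$\langle f-f',w\rangle=\sum_m\langle f-f',b_m\rangle\langle w,\tilde b_m\rangle,$$

we separate the $2M$ largest coefficients of $f-f'$ from the others. This yields

$$\langle f-f',w\rangle\le\sqrt A\,\|f-f'\|\,Y+2e_*\sqrt K\le\Big(\frac{\sqrt2}{16}+\frac1{10}\Big)a\,(\eta\delta K)^{1/2}<\frac a4(\eta\delta K)^{1/2},$$

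which contradicts (3.6).

Conditionally on the $t_i$, the images $f$ and $f'$ are independent and have the same law. By Jensen's inequality,

$$\mathbb P\big(e_M(f,\mathcal F)\le e_*\big)^2\le\mathbb P\big(e_M(f,\mathcal F)\le e_*,\ e_M(f',\mathcal F)\le e_*\big)\le2e^{-\kappa^2K/8}.$$

Since $\eta\delta=c_1c_2\kappa^6\Delta(K,M)$, this proves (3.2). □

We now take $K=\lceil3CAB\rceil$, where $C\ge1$ is the constant of (3.2). The probability that the event in (3.2) occurs for some $\mathcal F\in\mathcal D$ is at most $2^{B+1}e^{-3B}\le2^{-B}$. Since $\Delta(K,M)\ge(B/K)^\alpha\Delta(B,M)$, we obtain (3.1) for $s=0$.

For a kernel of integral $1$,

$$\|f\star h-f\|\le\|h\|_1\sup_{y\in[-s,s]^2}\|f(\cdot-y)-f\|\le Cs^{1/2}.$$

The blur thus changes $e_M$ by at most $C(As)^{1/2}$. Decreasing $c_0$ finishes the proof. □

The proof gives (3.1) with probability at least $1-2^{-B}$, under a law that does not depend on the dictionary. The bound therefore also holds on average, even for a dictionary designed with full knowledge of this law.

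## 4. Dictionaries of warped curvelet frames

With $O(K)$ bits, an edge can be located in a band of width $K^{-\alpha}$. We cut this band into $O(K)$ pieces and dilate each of them to unit size. Each piece is again an image with a $\mathbf C^\alpha$ edge, which we approximate with curvelets.

The frames are assembled by the following rule. Let $u\mapsto(V_iu)_i$ be a linear isometry from $\mathbf L^2(\mathbb R^2)$ into a countable sum of copies of this space, and let $\mathcal F_i$ be Parseval frames. Then $\mathcal F=\bigcup_iV_i^*\mathcal F_i$ is a Parseval frame, and

$$e_M(u,\mathcal F)^2\le\sum_ie_{M_i}(V_iu,\mathcal F_i)^2\quad\text{if }\sum_iM_i\le M.\tag{4.1}$$

We say that a component is *approximated linearly* in a finite dimensional space if $\mathcal F_i$ is an orthonormal basis whose first vectors span this space, and these vectors are kept.

### 4.1. Approximation in a band

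A function $U$ is *$(\ell,\sigma)$-regular* on a set if $U(\ell\,\cdot,\sigma\,\cdot)$ has a bounded $\mathbf C^\alpha$ norm on the correspondingly dilated set. This property is stable under products. It persists when $\ell$ and $\sigma$ are decreased or multiplied by bounded factors. We also use the following fact for functions $v$ on $\mathbb R$:

$$\|v\|_{\mathbf C^\alpha}\le C\ \text{ and }\ \|v\|_\infty\le C\sigma\quad\Longrightarrow\quad\|\sigma^{-1}v(\sigma^{1/\alpha}\,\cdot)\|_{\mathbf C^\alpha}\le C'.\tag{4.2}$$

Indeed, the supremum and the highest Hölder seminorm of the dilated function are bounded, and they control the intermediate derivatives.

An *edge function* is a function $U(x_1,x_2-c(x_1))$, or its transpose, where $c$ has a bounded $\mathbf C^\alpha$ norm and, for every $0<\sigma\le1$, $U(x_1,z)$ is $(\sigma^{1/\alpha},\sigma)$-regular on each half plane $\pm z\ge\sigma$. A *window of size* $r$ is an $(r,r)$-regular function on $\mathbb R^2$ supported in a square of side $Cr$.

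The next lemma is a variant of [10, Lemma 3.7]. It is proved in Appendix B.1.

**Lemma 4.1.** *Let $f=(u_0+u_1\mathbf 1_{\{x_2>c(x_1)\}})\star h$, where $u_0,u_1,c$ have bounded $\mathbf C^\alpha$ norms and $h$ has scale $0\le s\le3$. Put $U(x_1,z)=f(x_1,c(x_1)+z)$.*

(a) *On each region $\pm(x_2-c(x_1))>C_1s$, with $C_1$ bounded, $f$ agrees with a function of bounded $\mathbf C^\alpha(\mathbb R^2)$ norm.*

(b) *If $s>0$, then $U$ is $(s^{1/\alpha},s)$-regular on $\mathbb R^2$.*

(c) *The function $f$ is an edge function, with this $U$ and this $c$.*

Let $\mathcal C$ be the Parseval frame of curvelets recalled in Appendix B.2. Because $\alpha>2$, the usual logarithmic loss is absent from the following estimate, proved in Appendix B.3.

**Lemma 4.2.** *There exists $\gamma\in(0,1)$, depending only on $\alpha$, with the following property. If $u$ is a window of size $r\le1$, or the product of such a window with an edge function, then $e_M(u,\mathcal C)\le Cr^\gamma/M$ for all real $M>0$.*

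**Proposition 4.3.** *For integers $1\le K\le M$, there is a dictionary of at most $2^{CK}$ Parseval frames with the following property. Let $f$ be as in Lemma 4.1, with $c$ supported in $[-5,5]$, and let $\chi$ be a window of size $1$ supported in $[-1,1]^2$. Then some frame $\mathcal F$ of the dictionary satisfies*

$$e_{CM}(\chi f,\mathcal F)^2\le\begin{cases}CK^{2-\alpha}M^{-2}&\text{if }s<K^{-\alpha},\\ CM^{-\alpha}&\text{if }s\ge K^{-\alpha}.\end{cases}\tag{4.3}$$

*Proof of Proposition 4.3.* A bounded subset of $\mathbf C^\alpha[-5,5]$ contains a $K^{-\alpha}$-net of itself, for the uniform norm, with at most $2^{CK}$ elements [9]. Choose $g$ in such a net of the admissible edges, with $\|c-g\|_\infty\le K^{-\alpha}$. Let $\eta$ be the least power of two that is at least $\max(s,K^{-\alpha})$, and put $\ell=\eta^{1/\alpha}$. The frame will depend only on $g$, on $\eta$, and on the case in (4.3). This leaves at most $2^{CK}$ possibilities.

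As in [10], we apply the unitary warping $Wu(x_1,z)=u(x_1,g(x_1)+z)$. The function $F=W(\chi f)$ is supported in a fixed square. By Lemma 4.1(a), on each half plane $\pm z\ge(C_1+2)\eta$ it agrees with a function of bounded $\mathbf C^\alpha$ norm.

Let $0\le\omega\le1$ be smooth, compactly supported, and equal to $1$ on $[-C_1-2,C_1+2]$. Let $\phi$ be smooth and compactly supported, with $\sum_{n\in\mathbb Z}\phi(t-n)^2=1$. We split $F$ isometrically into the components

$$F^{\rm out}=\sqrt{1-\omega(z/\eta)^2}\;F,\qquad F_n(t,y)=(\ell\eta)^{1/2}\phi(t)\,\omega(y)\,F(\ell(n+t),\eta y).$$

The $F_n$ vanish outside a fixed set of at most $C/\ell$ indices.

Consider the piecewise polynomials of degree less than $\alpha$ on a grid of mesh $M^{-1/2}$ which covers the fixed square and has $z=0$ as a grid line. Multiply them by $\sqrt{1-\omega(z/\eta)^2}$, and approximate $F^{\rm out}$ linearly in the resulting space. Its dimension is at most $CM$. By Taylor's formula, the squared error is at most $CM^{-\alpha}\le CK^{2-\alpha}M^{-2}$.

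The function $(\ell\eta)^{-1/2}F_n$ is the product of a window of size $1$ with $U_n(t,y-c_n(t))$, where

$$U_n(t,y)=U(\ell(n+t),\eta y),\qquad c_n(t)=\eta^{-1}(c-g)(\ell(n+t)).$$

By (4.2), $c_n$ has a bounded $\mathbf C^\alpha$ norm.

Suppose that $s<K^{-\alpha}$, so that $\eta\le1$ and $\ell\asymp1/K$. Since $(\sigma\eta)^{1/\alpha}=\sigma^{1/\alpha}\ell$, Lemma 4.1(c) shows that $U_n(t,y-c_n(t))$ is an edge function. We keep $M\ell$ curvelet coefficients of each $F_n$. By Lemma 4.2, the total squared error is at most

$$C\ell^{-1}\cdot\ell\eta\cdot(M\ell)^{-2}\le CK^{2-\alpha}M^{-2}.$$

Suppose that $s\ge K^{-\alpha}$, so that $\eta\asymp s$. By Lemma 4.1(b), $(\ell\eta)^{-1/2}F_n$ has a bounded $\mathbf C^\alpha$ norm. Since $M\ell\ge1$, we can approximate it linearly by piecewise polynomials in dimension $CM\ell$. The total squared error is at most $C\eta(M\ell)^{-\alpha}=CM^{-\alpha}$.

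In both cases, (4.1) gives (4.3). □

### 4.2. Images with junctions

General images are handled with a dyadic segmentation that is refined near the junctions, as in [10], together with smooth windows.

**Theorem 4.4.** *Let $\alpha>2$. There is an integer $C_2$, depending only on $\alpha$ and $\Gamma$, such that for all integers $1\le K\le M$ some dictionary $\mathcal D$ of at most $2^{C_2K}$ Parseval frames satisfies, for all $s\in[0,1]$ and $f\in\mathcal G_s$,*

$$\min_{\mathcal F\in\mathcal D}e_{C_2M}(f,\mathcal F)^2\le\begin{cases}CK^{2-\alpha}M^{-2}&\text{if }s<K^{-\alpha},\\ CM^{-\alpha}&\text{if }s\ge K^{-\alpha}.\end{cases}\tag{4.4}$$

*Moreover, $e_M(f,\mathcal C)\le C/M$ for all $f\in\mathcal G$.*

*Proof of Theorem 4.4.* For $0\le\rho\le1$, let $d_\rho=\max(\rho,d)$, with $d$ as in Definition 2.1. Write $x_Q$ and $r_Q$ for the center and the side of a square $Q$. Starting from the integer grid, split $Q$ into four as long as $r_Q>d_\rho(x_Q)/(2\Gamma)$. The final squares form a partition $\mathcal Q_\rho$ of the plane, up to a null set.

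Since $d_\rho$ is $1$-Lipschitz, these squares satisfy $r_Q\ge d_\rho(x_Q)/(5\Gamma)$, and $d_\rho\asymp r_Q$ on the doubled square $2Q$. The doubled squares thus have bounded overlap, and two of them that meet have comparable sizes. Normalizing smooth bumps gives windows $\chi_Q$ of size $r_Q$, supported in $2Q$ and depending only on the partition, such that $\sum_Q\chi_Q^2=1$.

Outside $[-2,3]^2$, the partition does not depend on $f$ and $\chi_Qf=0$. We use any fixed basis for those components and ignore them below. Among the remaining squares, a bounded number have any given side, because either $r_Q\asymp1$ or $Q$ lies within $Cr_Q$ of $Z$. They are labeled as follows.

- $Q$ is an *edge square* if $d(x_Q)\ge\max(\rho,2\Gamma s)$. Then $r_Q+s\le d(x_Q)/\Gamma$, so $f$ agrees on $2Q$ with a blurred horizon model. Also $s\le3r_Q$.
- Otherwise $r_Q\le\max(\rho,s)$. If $r_Q\le s$, then $Q$ is a *smooth square*. As $\tilde f$ is bounded, $f$ is $(s,s)$-regular, and $\chi_Qf$ is a window of size $r_Q$.
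- The other squares are *junction squares*. They satisfy $s<r_Q\le\rho$ and $r_Q\asymp\rho$, so their number is bounded.

We first take $\rho=0$, for which there are no junction squares. Lemmas 4.1(c) and 4.2 apply to each term of $f=\sum_{Q'\in\mathcal Q_0}\chi_{Q'}^2f$. Allot $Mr_{Q'}^{\gamma/2}/C$ coefficients to the term $Q'$, with $C$ so large that the total is at most $M$. By (2.3),

$$e_M(f,\mathcal C)\le\frac CM\sum_{Q'}r_{Q'}^{\gamma/2}\le\frac CM.$$

We now take $\rho=K^{-\alpha/\gamma}$. Let $Q\in\mathcal Q_\rho$ be a junction square. If $Q'\in\mathcal Q_0$ and $2Q'$ meets $2Q$, then $r_{Q'}\le C\rho$ and $\chi_Q\chi_{Q'}^2$ is a window of size $r_{Q'}$. The same summation gives

$$e_M(\chi_Qf,\mathcal C)^2\le C\rho^\gamma M^{-2}=CK^{-\alpha}M^{-2}.\tag{4.5}$$

The frame for $f$ is obtained by applying (4.1) to $u\mapsto(\chi_Qu)_{Q\in\mathcal Q_\rho}$. On junction squares we use $\mathcal C$. On every other square we make the change of variables $x=x_Q+r_Qy$ and put

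$$K_Q=\lceil Kr_Q^{1/\alpha}\rceil,\qquad M_Q=\lceil Mr_Q^{1/\alpha}\rceil .$$

A smooth square is approximated linearly by piecewise polynomials in dimension $CM_Q$. The squared error is at most $Cr_Q^2M_Q^{-\alpha}\le Cr_QM^{-\alpha}$.

On an edge square, the rescaled blur has scale $s/r_Q\le3$, and the derivative of the rescaled edge is bounded in $\mathbf C^{\alpha-1}$. If this edge misses $[-4,4]^2$, we replace the model by one with $u_1=0$ and $c=0$. Otherwise we multiply the edge by a cutoff equal to $1$ on $[-4,4]$ and supported in $[-5,5]$. Neither operation changes the blurred image on $[-1,1]^2$.

Proposition 4.3 then applies with $K_Q$ and $M_Q$, after a transposition if necessary. It gives a squared error of at most

$$Cr_Q^2K_Q^{2-\alpha}M_Q^{-2}\le Cr_QK^{2-\alpha}M^{-2}.$$

If $s\ge K^{-\alpha}$, then $s/r_Q\ge K_Q^{-\alpha}$ and this bound improves to $Cr_QM^{-\alpha}$. In that case $s\ge\rho$, so there is no junction square. Since $\sum_Qr_Q\le C$, the errors add up to (4.4).

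It remains to count. There are at most $C\log(2K)$ squares, so $\sum_QM_Q\le CM$ and $\sum_QK_Q\le CK$. The quadtrees, labels, and orientations take $C\log(2K)$ bits. The choices in Proposition 4.3 take $C\sum_QK_Q$ bits. Hence at most $2^{CK}$ frames occur as $f$ ranges over $\mathcal G$. □

When $M=K$, the components expanded in curvelets can be discarded altogether. Their energy is at most $Cr_Q^2K_Q^{-\alpha}\le Cr_QK^{-\alpha}$ in an edge square, and $C\rho^2$ in a junction square. All other components are approximated linearly. We thus obtain the following statement, used in the next section.

**(4.6)** *For each $K\ge1$ there are at most $2^{C_3K}$ linear spaces, of dimension at most $C_3K$, such that every $f\in\mathcal G$ lies within $C_3K^{-\alpha/2}$ of one of them.*

## 5. Optimal number of geometric bits

**Theorem 5.1.** *Let $\alpha>2$ and let $\mathcal G$ be the class of Definition 2.1. For all integers $B,M\ge1$,*

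$$C^{-1}\,B^{2-\alpha}(B+M)^{-2}\le E(B,M)\le C\,B^{2-\alpha}(B+M)^{-2}.$$

*The same bounds hold for $E_s(B,M)$ when $0\le s\le c_0\Delta(B,M)$.*

*Proof of Theorem 5.1.* The lower bounds are Theorem 3.1 with $A=1$; kernels of integral $1$ exist because $\Gamma$ is large. Since $E_s\le E$, it remains to bound $E$ from above.

Suppose first that $B>M$. We convert (4.6) into a covering by a classical chaining argument; see [14]. We may assume that $\|f\|\le C_3$ on $\mathcal G$. For $K$ a power of two, we construct a net $\mathcal N_K$ of $\mathcal G$ of radius $2C_3K^{-\alpha/2}$, starting with $\mathcal N_1=\{0\}$.

Given $\mathcal N_K$, project each of its balls on each space given by (4.6) for $2K$. Each projection is a ball of dimension at most $2C_3K$, and is covered by $C^K$ balls of radius $C_3(2K)^{-\alpha/2}$. Their centers form $\mathcal N_{2K}$. By induction, $\log_2\#\mathcal N_K\le C(K-1)$.

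Choose the largest such $K$ with $C(K-1)\le B$, so that $K\asymp B$. For each point of $\mathcal N_K$, take an orthonormal basis whose first vector spans a line containing this point. This gives $E(B,M)\le CB^{-\alpha}\le C\Delta(B,M)$. It also shows that $\mathcal G$ is relatively compact.

Suppose now that $B\le M$. If $B<C_2$ we use the single frame $\mathcal C$. Otherwise we apply Theorem 4.4 with $\lfloor B/C_2\rfloor$ and $\lfloor M/C_2\rfloor$. In both cases, at most $2^B$ Parseval frames give a squared error of at most $C\Delta(B,M)$.

These frames can be replaced by orthonormal bases. By compactness, there is a finite dimensional space $V$ within distance $M^{-\alpha/2}$ of every $f\in\mathcal G$. The analysis operator $\Phi$ of a Parseval frame is an isometry into $\ell^2$. The orthogonal complements of $V$ and $\Phi V$ are separable and infinite dimensional, so $\Phi|_V$ extends to a unitary operator $\Phi'$ from $\mathbf L^2(\mathbb R^2)$ onto $\ell^2$. This is the analysis operator of an orthonormal basis. For $f\in\mathcal G$ we have $\|\Phi f-\Phi'f\|_{\ell^2}\le2M^{-\alpha/2}$. The replacement thus increases $e_M$ by at most $2M^{-\alpha/2}\le C\Delta(B,M)^{1/2}$. □

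In [10], the geometric flow is not refined beyond a scale of order $s^{1/\alpha}$. The next result shows that this resolution cannot be made coarser with any choice of orthonormal bases.

**Corollary 5.2.** *Let $\alpha>2$ and let $C_0$ be a sufficiently large constant. For $0<s\le1$, let $B(s)$ be the least $B\ge1$ such that $E_s(B,M)\le C_0M^{-\alpha}$ for all $M\ge1$. Then $B(s)\asymp s^{-1/\alpha}$, with constants that may also depend on $C_0$.*

*Proof of Corollary 5.2.* Let $K=\lceil s^{-1/\alpha}\rceil$ and $B=C_2K$. For $M\ge B$, the second case of (4.4) and the preceding replacement by bases give $E_s(B,M)\le CM^{-\alpha}$. For $M<B$, we have $E_s(B,M)\le E(M,M)\le CM^{-\alpha}$. Hence $B(s)\le C_2K$.

Conversely, let $M=\lfloor(c_0/(4s))^{1/\alpha}\rfloor$. There is nothing to prove if $M=0$ or $B(s)>M$. Otherwise $s\le c_0M^{-\alpha}/4\le c_0\Delta(B(s),M)$. Theorem 5.1 gives $B(s)^{2-\alpha}M^{-2}\le CC_0M^{-\alpha}$, so $B(s)\ge(CC_0)^{-1/(\alpha-2)}M$. □

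These results limit how far the geometric cost of bandelets can be reduced. Suppose that an orthonormal basis is specified by $M_G$ parameters, each quantized on $O(\log M)$ bits. The rate $M^{-\alpha}$ then forces $M_G$ to be at least of order $M/\log M$.

The frames of [10] at threshold $T$ satisfy (2.1) on the unit square with $A=O(|\log T|)$, since a point lies in a bounded number of bands of each dyadic size. Theorem 3.1 applies to them after adding a basis outside the square. Their geometric bit budget is therefore optimal up to logarithmic factors.

The lower bound counts bases and not vectors. It does not preclude fast searches among exponentially many bases that share their vectors. Our upper bound, for its part, comes with no fast algorithm. Its dictionaries are tuned to $\alpha$, $\Gamma$, $B$, and $M$, and its orthonormal bases result from an abstract completion.

## Appendix A. Proofs of lemmas for Theorem 3.1

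### A.1. Lemma 3.3: Test vectors

*Proof of Lemma 3.3.* Choose smooth functions $\phi_0$ and $\psi$ of unit $\mathbf L^2$ norm. We require that $\phi_0\ge0$ be supported in $[\frac14,\frac34]$, and that $\psi$ be supported in $[-2,2]$ with $\int\psi=0$ and $\int_{-1}^1\psi>0$. Put

$$v_t(x,y)=\delta^{-1/2}\phi_0(x)\,\psi\Big(\frac{y-p_t(x)}\delta\Big),\qquad2a=\int\phi_0\cdot\int_{-1}^1\psi\le1 .$$

Then $v_t$ is supported in $R$, $\|v_t\|=1$, $\|\nabla v_t\|\le C/\delta$, and $\langle\mathbf 1_{S_t},v_t\rangle=2a\delta^{1/2}$.

Let $P$ project on the functions that are constant on the cells of a grid of $R$ of mesh $1/\lceil C'/\delta\rceil$. Its rank is at most $C\delta^{-2}$. For $C'$ large, Poincaré's inequality gives $\|v_t-Pv_t\|\le a/2$. Since $\|\mathbf 1_{S_t}\|^2\le2\delta$, the vector $w_t=Pv_t$ satisfies the first inequality of (3.5).

As $\langle w_t,u\rangle=\langle v_t,Pu\rangle$, the second inequality will follow from

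$$\|\langle v_t,u\rangle\|_{\mathbf L^6(\mathbb R^3,dt)}\le C\delta^{1/2}\|u\|.\tag{A.1}$$

We use the inequality of Strichartz [13]: for every compactly supported complex valued $v\in\mathbf L^2(\mathbb R)$,

$$\Big\|\int v(x)\,e^{2\pi i(t^1x+t^2x^2)}dx\Big\|_{\mathbf L^6(\mathbb R^2,dt^1dt^2)}\le C\|v\|_2 .$$

Let $\hat u(x,\xi)$ be the Fourier transform of $u$ in $y$. Plancherel's formula gives

$$\langle u,v_t\rangle=\delta^{1/2}\int\overline{\hat\psi(\delta\xi)}\,G_\xi(t^1,t^2)\,e^{2\pi i\xi t^0}d\xi,\qquad G_\xi=\int\phi_0(x)\,\hat u(x,\xi)\,e^{2\pi i\xi(t^1x+t^2x^2)}dx .$$

A dilation of $(t^1,t^2)$ shows that $\|G_\xi\|_6\le C|\xi|^{-1/3}\|\hat u(\cdot,\xi)\|_2$. We apply the Hausdorff–Young inequality in $t^0$, then Minkowski's inequality, then Hölder's inequality with $\frac56=\frac13+\frac12$:

$$\|\langle v_t,u\rangle\|_6\le\delta^{1/2}\Big\|\,|\hat\psi(\delta\xi)|\,\|G_\xi\|_6\Big\|_{\mathbf L^{6/5}(d\xi)}\le C\delta^{1/2}\Big(\int|\hat\psi(\delta\xi)|^3\frac{d\xi}{|\xi|}\Big)^{1/3}\|u\|.$$

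The last integral does not depend on $\delta$, and it is finite because $\hat\psi(0)=0$. This proves (A.1). □

### A.2. Lemma 3.4: Spreading and concentration

*Proof of Lemma 3.4.* The projectors $P_i=T_iPT_i^*$ have orthogonal ranges. Let $\|b\|\le1$ and put $X_i=\langle T_iw_{t_i},b\rangle$. By (3.5), $(\mathbb EX_i^6)^{1/3}\le C\delta\|P_ib\|^2$. The $\zeta_i$ are symmetric, bounded by $1$, and independent of each other and of the $t_i$. The inequalities of Khintchine and Minkowski give

$$\mathbb E\langle w,b\rangle^6\le15\,\mathbb E\Big(\sum_iX_i^2\Big)^3\le C\delta^3\Big(\sum_i\|P_ib\|^2\Big)^3\le C\delta^3\sum_i\|P_ib\|^2 .$$

The upper frame bound $1$ of the dual frame implies $\|\tilde b_m\|\le1$ and $\sum_m\|P_i\tilde b_m\|^2\le\operatorname{rank}P_i\le C\delta^{-2}$. Hence $\mathbb E\sum_m\langle w,\tilde b_m\rangle^6\le CK\delta$. By Hölder's inequality,

$$\mathbb EY\le(2M)^{1/3}(CK\delta)^{1/6},$$

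which is the first assertion.

For the second, we use [1, Theorem 6.7]. Let $Y$ be a function of independent variables, and let $Y_i$ be its infimum over the $i$th variable. If $\sum_i(Y-Y_i)^2\le v$ everywhere, then $\mathbb P(Y>\mathbb EY+\lambda)\le e^{-\lambda^2/(2v)}$.

Here the variables are the pairs $(t_i,\zeta_i)$. By duality, $Y$ is the supremum of $\langle w,u\rangle$ over the vectors $u=\sum_{m\in J}a_m\tilde b_m$ with $\#J\le2M$ and $\sum a_m^2\le1$. These vectors form a fixed subset of the unit ball. We may project this set on the finite dimensional range of $\sum_iP_i$ and take its closure, so that the supremum is attained at some $u$.

Changing $(t_i,\zeta_i)$ changes $\langle w,u\rangle$ by at most $2\|P_iu\|$. Thus $0\le Y-Y_i\le2\|P_iu\|$, and we can take $v=4$. □

## Appendix B. Proofs of lemmas for Theorem 4.4

### B.1. Lemma 4.1: Regularity along the edge

*Proof of Lemma 4.1.* Take $C_1\ge1+\|c'\|_\infty$. In the two regions of (a), $f$ equals $(u_0+u_1)\star h$ and $u_0\star h$. Since $\|h\|_1$ is bounded, (a) follows.

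For (b), only the term containing $u_1$ needs attention. Put $\tilde U(x_1,z)=u_1(x_1,c(x_1)+z)$, which has a bounded $\mathbf C^\alpha$ norm, and $d_v(x_1)=(c(x_1)-c(x_1-sv))/s$. After a change of variables, the contribution of this term to $U$ is

$$\int_{-1}^1\int_0^\infty\tilde U(x_1-sv,sy)\;h_1\Big(v,\frac zs+d_v(x_1)-y\Big)\,dy\,dv .$$

By (4.2) applied to $s\,d_v$, the function $d_v(s^{1/\alpha}\cdot)$ has a bounded $\mathbf C^\alpha$ norm. The integrand is therefore $(s^{1/\alpha},s)$-regular, uniformly in $v$ and $y$. It vanishes unless $|y-z/s|\le C_1$. This proves (b).

Finally, (c) follows from (a) when $\sigma>C_1s$, and from (b) when $\sigma\le C_1s$. □

### B.2. Curvelet coefficients of an atom

We use the real Parseval frame $\mathcal C=\{b_{j,\theta,k}\}$ of curvelets [2], in the form given in [6] and [12, section 2]. Here $j\ge0$ and $k\in\mathbb Z^2$. Write $\lambda=2^j$. The unit vector $\theta$ runs through a set of directions separated by at least $C^{-1}\lambda^{-1/2}$. We need two properties, which are unaffected by exchanging the coordinates.

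- There are functions $W_{j,\theta}$ with $\sum W_{j,\theta}^2=1$ and $\sum_k|\langle u,b_{j,\theta,k}\rangle|^2=\|W_{j,\theta}\hat u\|^2$. On the support of $W_{j,\theta}$ we have $|\xi|\asymp\lambda$ and $|\xi\cdot\theta^\perp|\le C\lambda^{1/2}$ if $j\ge1$, and $|\xi|\le C$ if $j=0$.
- With $D_{j,\theta}x=(\lambda\,x\cdot\theta,\lambda^{1/2}x\cdot\theta^\perp)$, for every $N$,
$$|b_{j,\theta,k}(x)|\le C_N\lambda^{3/4}(1+|D_{j,\theta}x-k|)^{-N}.\tag{B.1}$$

Fix exponents

$$2<\beta<\beta'<\min(\alpha,3),\qquad\frac2{\beta+1}<p<\frac23 .$$

In particular $p>1/2$. For $0<\sigma\le r\le\sigma^{1/2}\le1$, an *$(r,\sigma)$-atom* is a translate of a function

$$u(x)=u^*\Big(\frac{x_1}r,\frac{x_2-\tau x_1}\sigma\Big),$$

where $\tau$, the support of $u^*$, and $\|u^*\|_{\mathbf C^{\beta'}}$ are bounded. We also require that either $r=\sigma$, or $\int u^*(t,z)\,dz=0$ for all $t$. The following estimate is in the spirit of those for parabolic molecules [7], but uses little more than two derivatives.

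**Lemma B.1.** *An $(r,\sigma)$-atom satisfies $\sum_{b\in\mathcal C}|\langle u,b\rangle|^p\le C\,q\,(r\sigma)^{p/2}$, where $q=\sigma^{1/2}/r\ge1$.*

*Proof of Lemma B.1.* Let $e$ be the unit vector along $(1,\tau)$, and put $[\xi]=1+r|\xi\cdot e|+\sigma|\xi|$. We have $|\hat u(\xi)|=r\sigma|\widehat{u^*}(\xi')|$, where $\xi'=(r(\xi_1+\tau\xi_2),\sigma\xi_2)$ satisfies $1+|\xi'|\asymp[\xi]$. We claim that, for all $\nu>0$,

$$\int_{|\xi|\le\nu/\sigma}|\hat u(\xi)|^2\,[\xi]^{2\beta}\,d\xi\le C\min(1,\nu)^2\,r\sigma.\tag{B.2}$$

For $\nu\ge1$, this holds because $u^*$ is bounded in the Sobolev space $\mathbf H^\beta$. For $\nu<1$ and $r=\sigma$, it follows from $|\hat u|\le C\sigma^2$. In the remaining case, $u^*$ is the derivative in $z$ of a compactly supported function that is bounded in $\mathbf C^{\beta'}$, and hence in $\mathbf H^\beta$. This supplies a factor $|\xi_2'|^2\le\nu^2$.

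Fix $j$, and put $\nu=\lambda\sigma$ and $\mu=\min(1,\nu)$. For $L$ a power of two, consider the directions such that

$$L\le1+\nu+\lambda r|\theta\cdot e|<2L .$$

They exist only if $L>(1+\nu)/2$. Their number is at most $C(1+L/(\lambda^{1/2}r))\le CqL\nu^{-1/2}$.

On their frequency supports, $|\xi\cdot e|\ge C^{-1}\lambda|\theta\cdot e|-C\lambda^{1/2}$. Since $r\lambda^{1/2}\le\nu^{1/2}$ and $[\xi]\ge C^{-1}(1+\nu)$, we get $[\xi]\ge L/C$. By (B.2), the squares of all the coefficients in this group add up to at most

$$C\,r\sigma\,\mu^2L^{-2\beta}.\tag{B.3}$$

For each of these directions, $D_{j,\theta}$ maps the support of $u$ into a rectangle of sides $CL$ and $C\nu^{1/2}$. For $H\ge1$, the number of pairs $(\theta,k)$ of the group with $k$ within distance $H$ of this rectangle is therefore at most

$$C\,q\,L^2\mu^{-1/2}H^2.\tag{B.4}$$

Define $\varepsilon>0$ by $3\varepsilon=\min\big(p(\beta+1)-2,\ \frac{5p}4-\frac12\big)$, and take $H=(L/\mu)^\varepsilon$. By (B.3), (B.4), and Hölder's inequality, these pairs contribute at most

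$$Cq(r\sigma)^{p/2}H^2L^{2-p(\beta+1)}\mu^{5p/4-1/2}\le Cq(r\sigma)^{p/2}(\mu/L)^\varepsilon\tag{B.5}$$

to the sum of $p$th powers.

If the distance lies between $2^nH$ and $2^{n+1}H$, then (B.1) bounds the coefficient by

$$C_N\lambda^{3/4}r\sigma(2^nH)^{-N}\le C_NL\,(r\sigma)^{1/2}(2^nH)^{-N}.$$

We count these pairs with (B.4) at distance $2^{n+1}H$ and sum over $n\ge0$. For $N$ large, their contribution is also bounded by the right side of (B.5).

The sum of $(\mu/L)^\varepsilon$ over $L$ is at most $C\min(\nu,1/\nu)^\varepsilon$, which has a bounded sum over $j$. □

### B.3. Lemma 4.2: Decomposition of an edge into atoms

*Proof of Lemma 4.2.* Put $\gamma=1-1/(2p)\in(0,\frac14)$. Since $\|u\|\le Cr$, we may assume that $M$ is a positive integer. We use Stechkin's inequality

$$e_M(v,\mathcal C)\le M^{1/2-1/p}\Big(\sum_{b\in\mathcal C}|\langle v,b\rangle|^p\Big)^{1/p}.\tag{B.6}$$

A window of size $r$ is an $(r,r)$-atom. For it, Lemma B.1 bounds the sum by $Cr^{p-1/2}$, and the result follows.

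Let now $u(x)=\chi(x)U(x_1,x_2-c(x_1))$. If $|x_2-c(x_1)|\ge r$ on the whole square supporting $\chi$, then $u$ is a window. Otherwise $V(x_1,z)=u(x_1,c(x_1)+z)$ is supported in $I\times[-Cr,Cr]$, with $|I|\le Cr$.

We cut $V$ into layers parallel to the edge. Put $\sigma_i=2^{-i}r$ and $\ell_i=\min(r,\sigma_i^{1/\alpha})$. Let $\omega_0$ be smooth, equal to $1$ on $[-\frac12,\frac12]$, and supported in $[-1,1]$. Set $V_0=V$ and $V_i=\omega_0(z/\sigma_i)V$ for $i\ge1$. Then $V_i-V_{i+1}$ is supported where $\sigma_i/4\le|z|\le C\sigma_i$, and it is $(\ell_i,\sigma_i)$-regular.

We next give the layers a vanishing moment. Consider

$$m_i(x_1)=\frac1{\sigma_i}\int V_i\,dz=\sum_{k\ge i}2^{i-k}\,\frac1{\sigma_k}\int(V_k-V_{k+1})\,dz .$$

Since $1\le\ell_i/\ell_k\le2^{(k-i)/\alpha}$ and $\beta'<\alpha$,

$$\|m_i(\ell_i\,\cdot)\|_{\mathbf C^{\beta'}}\le C\sum_{k\ge i}2^{(i-k)(1-\beta'/\alpha)}\le C .$$

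Let $\omega_1$ be a smooth bump of integral $1$, and define

$$\bar V_i=m_i(x_1)\,\omega_1(z/\sigma_i),\qquad G_i=(V_i-\bar V_i)-(V_{i+1}-\bar V_{i+1}).$$

The layer $G_i$ is supported in $I\times[-C\sigma_i,C\sigma_i]$ and has zero integral in $z$. Moreover $G_i(\ell_i\,\cdot,\sigma_i\,\cdot)$ is bounded in $\mathbf C^{\beta'}$. If $n$ is the first index with $\sigma_n\le M^{-2}$, then

$$V=\bar V_0+\sum_{i<n}G_i+(V_n-\bar V_n),\qquad\|V_n-\bar V_n\|\le C(r\sigma_n)^{1/2}\le Cr^{1/2}/M.\tag{B.7}$$

With a smooth partition of unity in $x_1$, cut $G_i$ into at most $Cr/r_i$ pieces of length $O(r_i)$, where $r_i=\min(r,\sigma_i^{1/2})\le\ell_i$. On a piece centered at $y$, the function

$$t\mapsto\sigma_i^{-1}\big(c(y+r_it)-c(y)-c'(y)\,r_it\big)$$

is bounded in $\mathbf C^\alpha$ for bounded $t$, because $r_i^2\le\sigma_i$. After the substitution $z=x_2-c(x_1)$, each piece is thus an $(r_i,\sigma_i)$-atom with $\tau=c'(y)$. Likewise $\bar V_0$ becomes an $(r,r)$-atom.

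Let $v$ be the sum of all these atoms for $i<n$, including $\bar V_0$. Since $p\le1$, Lemma B.1 gives

$$\sum_{b\in\mathcal C}|\langle v,b\rangle|^p\le Cr^{p-1/2}+C\sum_{\sigma_i\ge r^2}\frac{\sigma_i^{1/2}}r(r\sigma_i)^{p/2}+C\sum_{M^{-2}<\sigma_i<r^2}r\,\sigma_i^{3p/4-1/2}.$$

Both sums are geometric, and $3p/4-1/2<0$. The right side is therefore at most

$$C\big(r^{p-1/2}+rM^{1-3p/2}\big)\le Cr^{p-1/2}M^{1-3p/2}.$$

By (B.6), $e_M(v,\mathcal C)\le Cr^\gamma/M$. Adding the remainder of (B.7) concludes the proof. □
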